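# Learning with Complementary Labels without Traps: Two Labels Suffice and One Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A *complementary label* (CL) names a class that an example is not in, and one example may carry *multiple CLs* (MCLs). Standard methods for such data minimize non-negative losses that vanish at the true classifier. These losses are non-convex, yet their guarantees concern global minimizers. We ask whether gradient flow on *any* such loss learns every linearly separable problem. Among losses given by a closed formula, the answer is yes if and only if two or more CLs occur together with positive probability, and no loss that *decomposes* MCLs into single CLs works. The upper-bound losses EXP and LOG can be trapped at an error arbitrarily close to one. Unless ordinary labels occur, a lower-bounded loss that always succeeds must be bounded. Finally, we construct a *pairwise loss* that succeeds from every initialization. With margin $\gamma$, one pass of stochastic gradient descent on $n$ examples gives it error $\widetilde O(1/(\gamma^2n))$.

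## 1. Introduction

Complementary-label learning trains a classifier from labels that are known to be wrong (Ishida et al., 2017; 2019; Yu et al., 2018). Feng et al. (2020a) extended it to sets of such labels and made three recommendations:

- Process each set as a whole, because decomposition dilutes it.
- Use bounded losses in the unbiased risk estimator, because otherwise it overfits.
- Replace the mean absolute error (MAE) by its upper bounds EXP and LOG, because their gradients emphasize hard examples.

They supported these recommendations by heuristic arguments and experiments.

The third recommendation raises a basic question. With ordinary labels, cross entropy is non-negative, vanishes at the true classifier, and lets gradient descent learn every linearly separable problem. *Does any loss for MCLs have these three properties?*

In this paper we answer the question, and the answer bears on all three recommendations. EXP and LOG create bad local minima, while boundedness turns out to be necessary (Section 4.1). Decomposition has a provable cost: no closed-form loss that is a sum over single CLs has the three properties, however large the sets are (Section 4.2). A loss that uses *pairs* of CLs does have them, with polynomial rates (Sections 4.3 and 4.4). To our knowledge, it is the first loss for MCLs shown to have all three.

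## 2. Related Work

This section fixes notation and describes the closest results.

### 2.1 Learning with Multiple Complementary Labels

There are $k\ge3$ classes. In the model of Feng et al. (2020a), we draw $(x,y)$ and, independently, a size $s\in\{1,\dots,k-1\}$ with law $p(s)$. The learner sees $x$ and a uniformly random $s$-subset $\bar Y$ of the classes other than $y$. Size $k-1$ reveals $y$, so **we assume $p(k-1)<1$ throughout**.

For scores $f\in\mathbb R^k$, write $q=\operatorname{softmax}(f)$ and $q(\bar Y)=\sum_{j\in\bar Y}q_j$. Up to additive constants and positive size-dependent weights $\omega_s$, their three losses are
$$
\ell_{\rm MAE}=q(\bar Y),\qquad \ell_{\rm EXP}=\mathrm e^{q(\bar Y)}-1,\qquad \ell_{\rm LOG}=-\log\big(1-q(\bar Y)\big).
$$
Our results allow any such weights. For $s=1$, LOG is the forward loss of Yu et al. (2018) with uniform transitions, and also the negative-learning loss of Kim et al. (2019).

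We call a loss *decomposable* if
$$
\ell(f,\bar Y)=\omega_{|\bar Y|}\sum\nolimits_{j\in\bar Y}\ell_0(f,j)\tag{1}
$$
for some real-valued $\ell_0$ and weights $\omega_s>0$. Both wrappers of Feng et al. (2020a) turn a per-example loss into one of this form. Their unbiased risk estimator has this form too: take $\omega_s=1/s$ and let $\ell_0$ be the estimator of Ishida et al. (2019).

Later theory proves consistency or robustness of global minimizers (Feng et al., 2020b; Lv et al., 2021; Liu et al., 2023). Chou et al. (2020) attribute the success of non-negative surrogates to low gradient variance. Yoshida et al. (2021) construct lower-bounded proper losses. C. Feng et al. (2026) observe that the gradient of the forward loss fades near the vertices of the simplex. These works do not decide which losses can be optimized.

### 2.2 Gradient Descent on Separable Data

For ordinary binary labels, Wittner & Denker (1987) and Brady et al. (1989) gave separable data on which gradient descent fails for particular losses. Wittner & Denker (1987) and Sontag & Sussmann (1991) gave sufficient conditions for success, and Soudry et al. (2018) analyzed cross entropy. Long & Servedio (2010) showed that convex potentials fail under label noise. The idea that a saturating loss can abandon a hard example is therefore classical. Our contribution is to determine when complementary supervision *forces* a failure.

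Our convergence proof uses the standard comparison with a scaled separator, as in Ji & Telgarsky (2019). Bounded losses with heavy tails appear in Amid et al. (2019). Ji & Telgarsky (2020) use o-minimality to exclude oscillating gradient flows, and we use it similarly.

## 3. Tight Losses and Traps

We first formalize the question and then state the answer.

### 3.1 Problem Setting

A *loss* $\ell(f,\bar Y)$ is $C^2$ in $f$, depends on $f$ only through $q$, and is invariant under relabeling the classes. Its *effective loss* is
$$
L(f,y)=\mathbb E[\ell(f,\bar Y)\mid y].
$$
Let $e_j$ be the $j$-th unit vector and put $\lambda(t)=L(te_1,1)$. We require $\lambda'(0)<0$, since otherwise training from zero cannot fit even one example. We say that $f$ *misclassifies* $y$ if $f_y\le\max_{j\ne y}f_j$.

**Definition 1.** A loss is *tight* if $\ell\ge0$ and
$$
0=\inf\nolimits_f L(f,y)<\inf\{L(f,y): f\text{ misclassifies }y\}.
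$$
It has *closed form* if it is definable in the ordered real field with exponentiation. This includes every finite formula built from real constants, arithmetic, powers, $\exp$, $\log$, maxima and case distinctions.

We use linear models $f=Wx$ and the Frobenius norm. A *separable problem* with margin $\gamma>0$ is a distribution for which some $W^\star$ with $\|W^\star\|\le1$ satisfies, almost surely,
$$
\|x\|\le1,\qquad (W^\star x)_y\ge(W^\star x)_j+\gamma\quad\text{for all }j\neq y .
$$
Let $\operatorname{err}(W)$ be the misclassification probability and let $R(W)=\mathbb E\,L(Wx,y)$. Gradient flow is $\dot W=-\nabla R(W)$, started at $W_0$. It exists for all time when $\ell$ is bounded below.

**Definition 2.** The flow *succeeds* if $\operatorname{err}(W(t))\to0$, and it is *trapped* if $\liminf_t\operatorname{err}(W(t))>0$. A loss *has a trap* if both of the following hold:

- On some separable problem, the flow from $W_0=0$ is trapped.
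- On some separable problem, the flow is trapped for all $W_0$ in a nonempty open set.

### 3.2 Motivation and Main Result

Tightness is the property that distinguishes MAE, EXP and LOG from a typical unbiased estimator. It lets the true classifier drive the empirical risk to its infimum on every noise-free sample, so fitting the randomness of the CLs gains nothing. The unbiased estimator with cross entropy lacks this property. Its population flow always succeeds, but its empirical risk can tend to $-\infty$.

**Theorem 1.**

1. *If $p(1)<1$, there is a tight closed-form loss that succeeds on every separable problem from every initialization.*
2. *For every $p$, every tight closed-form decomposable loss has a trap.*

*Hence a tight closed-form loss that succeeds from zero on every separable problem exists if and only if $\Pr(s\ge2)>0$.*

Part 1 is Theorem 6 and part 2 is Theorem 5. The last sentence follows because every loss is decomposable when $p(1)=1$. Tightness cannot be dropped from part 2, as noted above. Nor can closed form: Appendix D gives a loss with infinitely many plateaus that always succeeds.

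## 4. Learning with Tight Losses

We identify two causes of traps, show that decomposable losses cannot avoid both, and then build a loss that does.

### 4.1 Upper-Bound Losses

Call $L$ *monotone* if $\partial L(f,y)/\partial f_j\ge0$ for all $f$ and all $j\ne y$. In words, raising a wrong score never lowers the expected loss. A violation at a single point is enough to defeat learning.

**Theorem 2.** *Let $\ell$ be bounded below, and suppose that $L$ is not monotone. For every $\varepsilon>0$ there is a separable problem in dimension $2k-2$ on which the flow from zero has error at least $1-\varepsilon$ at all large times. If $\ell$ is tight, there is also such a problem on which this holds for an open set of initializations, around a local minimum of $R$.*

EXP and LOG violate monotonicity. When one wrong class dominates the prediction, they reward moving its probability to *other wrong classes*.

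**Corollary 1.** *Fix $\ell\in\{\ell_{\rm EXP},\ell_{\rm LOG}\}$, $\varepsilon>0$ and $r_0>0$. There is a separable problem with equally likely classes on which the flow from every $W_0$ with $\|W_0\|\le r_0$ has error at least $1-\varepsilon$ at all large times.*

Monotonicity also limits how fast a loss can grow.

**Theorem 3.** *Let $p(k-1)=0$. If $\ell$ is bounded below and succeeds from zero on every separable problem, then $\ell(\cdot,\bar Y)$ is bounded whenever $p(|\bar Y|)>0$. In particular, $\ell$ is not convex.*

Thus the preference of Feng et al. (2020a) for bounded losses is forced, even outside their estimator. Appendix A proves these three statements.

### 4.2 Wrappers

The second cause of traps lies at infinity. A badly misclassified example may pull no harder than a well classified one.

**Theorem 4.** *Let $\ell$ be tight and of closed form, with $L$ monotone and $S:=\sup L<\infty$. Suppose that for some $C_0>0$,*
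$$
S-\lambda(-T)\le C_0\,\lambda(T)\quad\text{for all large }T.\tag{2}
$$
*Then for every $r_0>0$ there is a separable problem on which the flow is trapped whenever $\|W_0\|\le r_0$.*

Decomposition forces (2). If the model confidently predicts class 3, tightness makes the loss small on every set that omits class 3. For a decomposable loss, those sets already determine $L(f,1)-L(f,2)$. So the loss hardly distinguishes whether the true class is 1 or 2.

**Theorem 5.** *A tight closed-form loss has a trap in each of the following cases.*

1. *It is decomposable.*
2. *$p(k-1)=0$, and $\ell=\varphi_{|\bar Y|}(q(\bar Y))$ with $\varphi_s(z)\ge cz$ for some $c>0$.*

Case 1 includes MAE. Case 2 shows that no other closed-form function of MAE can repair EXP and LOG. The proofs are in Appendix B.

### 4.3 Pairwise Loss

With two CLs we can divide the work. One label $i\in\bar Y$ detects a mistake through the factor $q_i$. The remaining labels $\bar Y\setminus\{i\}$ form an MCL set for the other $k-1$ classes. We apply the unbiased estimator of Feng et al. (2020a) to them, to learn where the probability should go.

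Let $\psi(z)=1/\log(\mathrm e+z)$ and $\psi_j=\psi(-\log q_j)$. Define
$$
\ell_{\rm PAIR}(f,\bar Y)=\sum_{i\in\bar Y}q_i\,b_i,\qquad
b_i=2-\frac1{k-s}\Big(\sum_{j\notin\bar Y}\psi_j-\frac{k-1-s}{s-1}\sum_{j\in\bar Y\setminus\{i\}}\psi_j\Big)
$$
for $s=|\bar Y|\ge2$, and take $b_i=2$ for $s=1$. Put
$$
\theta=\frac{\mathbb E[s]}{k-1},\qquad \kappa=\sum_{s\ge2}\frac{s\,p(s)}{(k-1)(k-s)}\le\theta\le 1 .
$$
Note that $\kappa>0$ exactly when $p(1)<1$.

**Lemma 1.** *We have $\ell_{\rm MAE}\le\ell_{\rm PAIR}\le3\,\ell_{\rm MAE}$. The effective loss of $\ell_{\rm PAIR}$ is*
$$
L(f,y)=(1-q_y)(2\theta-\kappa\psi_y).
$$

So PAIR is tight, bounded and monotone. When $\kappa>0$ it escapes (2), because $\lambda(T)$ is of order $\mathrm e^{-T}$ while $S-\lambda(-T)$ is of order $1/\log T$.

**Theorem 6.** *Let $p(1)<1$ and use $\ell_{\rm PAIR}$ on a separable problem with margin $\gamma$. For every $W_0$ and every $T\ge1$,*
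$$
\operatorname{err}(W(T))\le\frac{8D^2\log^2(\mathrm e+2D)}{\kappa T},\qquad D=\|W_0\|+1+\frac{\log(4kT)}{\gamma}.
$$

### 4.4 Stochastic Implementation

PAIR can be evaluated in $O(k)$ operations and does not require knowledge of $p$. Its gradient noise vanishes at confident correct predictions, which gives a fast rate. Write $R_{\rm CCE}(U)$ for the ordinary cross-entropy risk of $U$.

**Theorem 7.** *Let $p(1)<1$, and let $(x_t,\bar Y_t)_{0\le t<n}$ be independent examples from any distribution with $\|x\|\le1$. Put $\Gamma=\log(2kn)$ and $\eta=\kappa/(112\,\theta\Gamma^2)$. From $W_0=0$, run*
$$
W_{t+1}=W_t-\eta\,\nabla_f\ell_{\rm PAIR}(W_tx_t,\bar Y_t)\,x_t^\top .
$$
*Then for every $U$,*
$$
\frac1n\sum_{t<n}\mathbb E\operatorname{err}(W_t)\le\frac{650\,\theta\,\Gamma^4\|U\|^2}{\kappa^2n}+\frac{24\,\theta\,\Gamma^2}{\kappa}R_{\rm CCE}(U).
$$
*With margin $\gamma$, this gives the bound $O\big(\theta\Gamma^6/(\kappa^2\gamma^2n)\big)$.*

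For a fixed size $s\ge2$ we have $\theta/\kappa^2=(k-1)(k-s)^2/s$. We do not claim that this dependence on $k$ is optimal. Appendix C proves Lemma 1 and Theorems 6 and 7.

## 5. Conclusion

We asked whether MCLs admit a loss that, like cross entropy, is minimized by the true classifier and can always be optimized on separable data. For closed-form losses, the dividing line lies between one CL and two, and decomposition destroys the advantage of two. This gives a precise sense in which wrappers dilute supervision.

Our results concern linear models and per-example losses, so they do not cover corrections applied to a whole mini-batch. The counterexamples are worst-case constructions, and we have not tested PAIR experimentally.

## A. Proofs about Non-Monotone Losses

**Conventions for all appendices.** Let $V=\mathbf 1^\perp\subset\mathbb R^k$, and let $I$ be its identity map. The component of the scores along $\mathbf 1$ is irrelevant and does not move, so we take all scores in $V$. Put $\nu=e_1-\mathbf 1/k$ and $K=\{f\in V:f_1>f_j\text{ for all }j\ne1\}$.

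Write $L(f)=L(f,1)=\Lambda(m)$, where $m=(f_1-f_j)_{j\ne1}$ is the vector of margins. Then $\lambda(t)=L(t\nu)=\Lambda(t\mathbf 1)$. Monotonicity means that $\Lambda$ is non-increasing in each coordinate.

Normalizing the weights of the examples only rescales time. If all features are multiplied by $c>0$, then $cW$ follows the original flow in rescaled time. We may therefore ignore the constraint $\|x\|\le1$ in counterexamples. By taking $c$ small, we may also enlarge a trapped neighborhood of zero to any given ball.

### A.1 The Construction

**Lemma 2.** *Let $L$ be bounded below and not monotone, and let $\varepsilon>0$. Let $f^\circ\in K$, put $r(a)=\frac{d}{da}L(af^\circ)$, and suppose that $\alpha:=-r(1)>0$. Consider two conditions:*

- **(H)** *$\nabla^2L(f^\circ)$ is positive definite on $V$.*
- **(Z)** *$r(a)<r(1)$ for $0\le a<1$, and $r'(1)>0$.*

*Under either condition there is a separable problem on $V\times V$, with equally likely classes, on which the flow has error at least $1-\varepsilon$ at all large times. This holds for an open set of initializations under (H), for $W_0=0$ under (Z), and for a neighborhood of zero under both.*

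*Proof.* By non-monotonicity there are $f^\sharp$ and $j\ne1$ such that $g^\sharp=\nabla L(f^\sharp)$ has $g^\sharp_j<0$. For small $\zeta>0$, the projection of $\zeta e_1-e_j$ onto $V$ lies in $K$ and has positive inner product with $g^\sharp$. Rescale it to obtain $v^\sharp\in K$ with $\langle g^\sharp,v^\sharp\rangle=\alpha$.

*The problem.* Features are pairs $x=(u,v)$, and $W=(A,B)$ gives scores $Au+Bv$. For small $\delta>0$, take four seeds:

| $i$ | weight $w_i$ | $u_i$ | $v_i$ |
|---|---|---|---|
| 1 | $1$ | $f^\circ$ | $\delta^3f^\circ$ |
| 2 | $w_2$ | $-\delta\nu$ | $\delta^4\nu$ |
| 3 | $\delta$ | $f^\sharp$ | $\delta v^\sharp$ |
| 4 | $w_4$ | $f^\circ$ | $f^\circ$ |

Draw a seed according to the weights, draw a uniform permutation $\sigma$, and output $x=(\sigma u_i,\sigma v_i)$ with label $\sigma(1)$. Every $v_i$ is in $K$, so $(0,I)$ separates the problem.

For $g,u\in V$ we have
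$$
\mathbb E_\sigma(\sigma g)(\sigma u)^\top=\frac{\langle g,u\rangle}{k-1}\,I,\tag{3}
$$
because the left side commutes with permutations, annihilates $\mathbf 1$ and has trace $\langle g,u\rangle$. Hence, on the plane $\Pi=\{(aI,bI)\}$, both $\nabla_AR$ and $\nabla_BR$ are multiples of $I$. Let $E$ be the whole parameter space if (H) holds, and let $E=\Pi$ otherwise.

*Stationarity.* Put $W^\circ=(I,0)$ and $c=-w_2\delta\lambda'(-\delta)$. By (3), $\nabla R(W^\circ)=0$ is equivalent to
$$
-\alpha+c+\delta\langle g^\sharp,f^\sharp\rangle-w_4\alpha=0,\qquad
-\delta^3\alpha-\delta^3c+\delta^2\alpha-w_4\alpha=0 .
$$
This linear system has a solution with $c=\alpha+O(\delta)$ and $w_4=\delta^2+O(\delta^3)$, which defines our weights. Since $\lambda'(0)<0$, both weights are positive for small $\delta$, and $w_2=\Theta(1/\delta)$. Seed 2 then has probability at least $1-\varepsilon$. It is misclassified throughout a neighborhood of $W^\circ$.

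*Curvature.* Consider the second derivative of $R$ at $W^\circ$ in a direction $(A,B)\in E$. Seeds 1 and 4 contribute at least
$$
h\|A+\delta^3B\|^2+h\,w_4\|A+B\|^2,
$$
with $h>0$ independent of $\delta$. Under (H) this follows from (3), and on $\Pi$ it follows from $r'(1)>0$. Seeds 2 and 3 contribute at least $-C\delta(\|A\|^2+\delta^2\|B\|^2)$, with $C$ independent of $\delta$. Using $\|X+Y\|^2\ge\frac12\|X\|^2-\|Y\|^2$, the total is at least
$$
\tfrac h4\big(\|A\|^2+\delta^2\|B\|^2\big)
$$
for small $\delta$. So $W^\circ$ is a strict local minimum of $R$ on $E$.

Take a small open ball in $E$ around $W^\circ$. Let $O$ consist of its points whose risk is below the minimum of $R$ on its boundary. Then $O$ is open in $E$, contains $W^\circ$, and has error at least $1-\varepsilon$ throughout. No path in $E$ along which $R$ is non-increasing can leave $O$. This proves the claim under (H).

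*Reaching $O$ from zero.* Assume (Z). We have
$$
\partial_aR(aI,0)=(1+w_4)\,r(a)-w_2\delta\lambda'(-a\delta)+\delta\langle\nabla L(af^\sharp),f^\sharp\rangle .
$$
As $\delta\to0$, this tends to $r(a)-r(1)$ in $C^1[0,1]$, and it always vanishes at $a=1$. By (Z), it is negative on $[0,1)$ for small $\delta$. Fix such a $\delta$.

Now multiply all $v$-features by $\rho\in(0,1]$, which preserves separability. In the variables $(A,\widetilde B)=(A,\rho B)$, the risk is the same function $R$, and the flow becomes
$$
\dot A=-\nabla_AR,\qquad \dot{\widetilde B}=-\rho^2\nabla_{\widetilde B}R .
$$
For every $\rho\ge0$, this system preserves $E$ and does not increase $R$. At $\rho=0$, its solution from zero is $(a(t)I,0)$ with $a(t)\to1$, so it enters $O$ in finite time. By continuous dependence, the same holds for small $\rho>0$ and all initial points of $E$ near zero. These solutions then stay in $O$. ∎

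### A.2 Proof of Theorem 2

We first find a point satisfying (Z). The function $\lambda'$ is $C^1$, so by Sard's theorem it has a regular value $-c\in(\lambda'(0),0)$. Since $\lambda$ is bounded below, there is a first $t>0$ with $\lambda'(t)=-c$, and there $\lambda''(t)>0$. Thus $f^\circ=t\nu$ satisfies (Z) with $\alpha=ct$.

Now let $\ell$ be tight. Then $\Lambda\ge c_0$ outside the open positive orthant for some $c_0>0$, while $\inf\Lambda=0$. For small $\zeta>0$, the coercive function
$$
\Lambda(m)+\zeta\sum\nolimits_j\log(1+m_j)
$$
has a minimum below $c_0$ on the closed orthant. Its minimizer $m^\circ$ is therefore interior. At $m^\circ$,
$$
\partial_j\Lambda=-\frac{\zeta}{1+m_j^\circ},\qquad \nabla^2\Lambda\succeq\operatorname{diag}\Big(\frac{\zeta}{(1+m_j^\circ)^2}\Big).
$$
The corresponding $f^\circ$ satisfies (H) with $\alpha>0$. Apply Lemma 2 to each of the two points. ∎

### A.3 Proof of Corollary 1

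Write $\ell=\omega_s\varphi(q(\bar Y))$. Then
$$
\frac1{q_2}\frac{\partial L(f,1)}{\partial f_2}=\mathbb E\Big[\omega_s\,\varphi'(q(\bar Y))\big(\mathbb 1[2\in\bar Y]-q(\bar Y)\big)\,\Big|\,y=1\Big].
$$
Let $\beta=\mathbb E[\omega_s\mathbb 1[3\in\bar Y,\,2\notin\bar Y]\mid y=1]$. It is positive because $p(k-1)<1$. Take $f=te_3$ and let $t\to\infty$.

For EXP, the right side tends to $\beta(1-\mathrm e)<0$. For LOG, the integrand equals
$$
\omega_s\Big(1-\frac{\mathbb 1[2\notin\bar Y]}{1-q(\bar Y)}\Big),
$$
so the right side tends to $-\infty$. Neither loss is monotone.

For both losses, $\Lambda(m)=G(\mathrm e^{-m_2},\dots,\mathrm e^{-m_k})$, where $G$ is smooth near $0$ and all its first partial derivatives at $0$ equal some $c>0$. Hence
$$
\nabla^2\Lambda(t\mathbf 1)=\mathrm e^{-t}\big(c\,\mathrm{Id}+O(\mathrm e^{-t})\big),
$$
which is positive definite for large $t$. Moreover $\lambda'<0$ everywhere, $\lambda'(t)\to0$, and $\lambda''>0$ eventually. So $f^\circ=t\nu$ satisfies both (H) and (Z) for large $t$. Apply Lemma 2 and rescale the features. ∎

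### A.4 Proof of Theorem 3

By Theorem 2, $L$ is monotone. Add a constant so that $\ell\ge0$. Any set $\bar Y$ that can occur under $y=1$ omits another class $j$, and it has the same probability under $y=j$. Therefore
$$
L(f,1)\le\sum\nolimits_{j\ne1}L(f,j).
$$
At $f=-Te_1$ with $T\ge0$, every class $j\ne1$ has non-negative margins, so $L(f,j)\le\lambda(0)$. By monotonicity,
$$
\sup L=\sup\nolimits_{T\ge0}\lambda(-T)\le(k-1)\lambda(0).
$$
Finally, $\Pr(\bar Y\mid y)\,\ell(f,\bar Y)\le L(f,y)$, so $\ell(\cdot,\bar Y)$ is bounded. A bounded convex function on $\mathbb R^k$ is constant, which would contradict $\lambda'(0)<0$. ∎

## B. Proofs about Wrappers

The real exponential field is o-minimal (Wilkie, 1996). We use the following consequences (van den Dries, 1998):

- Derivatives of definable functions are definable.
- A definable family of nonempty sets has a definable selection.
- A definable real function on a half-line is eventually $C^1$ and monotone, so it has a limit in $[-\infty,\infty]$.

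In particular, the limits of derivative ratios needed for L'Hôpital's rule exist.

### B.1 Comparing the Two Tails

Under the assumptions of Theorem 4, put $g_j=-\partial_j\Lambda\ge0$ and $N=\sum_jg_j$. For $T_0>0$, define the open set
$$
\Omega=\big\{(m,\widetilde m):\ m_i>T_0,\ \ 3m_i>m_j,\ \ 3\widetilde m_i>\widetilde m_j,\ \ \widetilde m_i>3m_j\ \text{ for all }i,j\big\}.
$$

**Lemma 3.** *If $T_0$ is large enough, then $N(-\widetilde m)\le8C_0N(m)$ on $\Omega$.*

*Proof.* Monotonicity and tightness give $\lambda(T)\downarrow0$. Suppose first that $\lambda$ is eventually zero. Then (2) gives $\Lambda=S$ wherever all margins are at most $-T_0$, so $N(-\widetilde m)=0$.

Otherwise $\lambda>0$. Then $\lambda'$ is eventually negative. Also $|\lambda'|$ is eventually monotone and integrable, so it is eventually non-increasing.

Choose definably a minimizer $m(T)$ of $N(m)$ and a maximizer $\widetilde m(T)$ of $N(-\widetilde m)$, both over $[T,3T]^{k-1}$. The derivative of each coordinate of these curves has a limit, which must lie in $[1,3]$. So all these derivatives eventually lie in $[\frac12,4]$.

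The function $h(T)=\Lambda(m(T))$ lies between $\lambda(3T)$ and $\lambda(T)$. L'Hôpital's rule gives $\lim h'(T)/(3\lambda'(3T))\ge1$. Hence, eventually,
$$
4N(m(T))\ge-h'(T)\ge2|\lambda'(3T)| .
$$
By (2), the function $\widetilde h(T)=S-\Lambda(-\widetilde m(T))$ lies between $0$ and $C_0\lambda(T)$. So $\lim\widetilde h'/\lambda'\le C_0$, and eventually
$$
\tfrac12N(-\widetilde m(T))\le-\widetilde h'(T)\le2C_0|\lambda'(T)| .
$$
For $(m,\widetilde m)\in\Omega$, put $T=\min_i m_i$ and $T'=\min_i\widetilde m_i\ge3T$. Then
$$
N(-\widetilde m)\le4C_0|\lambda'(T')|\le4C_0|\lambda'(3T)|\le8C_0N(m).\qquad∎
$$

### B.2 Proof of Theorem 4

Fix $T_0$ from Lemma 3. Choose $\rho>0$ such that $\lambda'<0$ on $[0,\rho(T_0+1)]$. Take three examples of class 1,
$$
x_1=(1,0),\qquad x_2=(\rho,0),\qquad x_3=(-9,1),
$$
with weights $1$, $1$ and $\mu\le1/(480\,C_0)$. Each has positive inner product with $(1,10)$, so the problem is separable.

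Let $m$ be the margin vector at $x_1$, and let $-\widetilde m$ be the margin vector at $x_3$. The $j$-th margin of $-\nabla L$ is $N+g_j$, which lies in $[N,2N]$. Put $P=N(m)+\rho N(\rho m)$ and $Q=\mu N(-\widetilde m)$. The flow then satisfies
$$
\dot m_j=P_j-9Q_j,\qquad \dot{\widetilde m}_j=9P_j-82Q_j
$$
for some $P_j\in[P,2P]$ and $Q_j\in[Q,2Q]$.

On $\Omega$, Lemma 3 gives $Q\le P/60$. Hence
$$
\dot m_j\in[0.7P,\,2P],\qquad \dot{\widetilde m}_j\in[6.2P,\,18P].
$$
It follows that $m_i$, $3m_i-m_j$, $3\widetilde m_i-\widetilde m_j$ and $\widetilde m_i-3m_j$ are all non-decreasing on $\Omega$. So the flow cannot leave $\Omega$, and there $x_3$ is misclassified.

For $\mu=0$ and $W_0=0$, symmetry gives $m=a(t)\mathbf 1$ and $\widetilde m=9a(t)\mathbf 1$. Here $\dot a\ge\rho|\lambda'(\rho a)|>0$ for $0\le a\le T_0+1$, so this flow enters $\Omega$ in finite time. By continuous dependence, so does the flow for a small $\mu>0$ and all $W_0$ near zero. Rescaling the features completes the proof. ∎

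To make the classes equally likely, place $k$ relabeled copies on orthogonal coordinates. Their flows do not interact.

### B.3 Proof of Theorem 5

If $L$ is not monotone, apply Theorem 2. Otherwise $S=\lim_{T\to\infty}\lambda(-T)$. By Theorem 4, it suffices to prove $S<\infty$ and (2).

*Case 1.* By (1), $L(f,y)=c\sum_{j\ne y}\ell_0(f,j)$ for some $c>0$. Choose $s\le k-2$ with $p(s)>0$, and a set $J\subseteq\{4,\dots,k\}$ of size $s-1$. Then
$$
L(f,2)-L(f,1)=\frac c{\omega_s}\Big(\ell(f,J\cup\{1\})-\ell(f,J\cup\{2\})\Big)\le C_0\,L(f,3)
$$
for a constant $C_0$. The inequality holds because $\ell\ge0$ and $J\cup\{1\}$ has positive probability under $y=3$.

Take $f=Te_3-T'e_2$ with $T,T'\ge0$. All margins of class 2 are at most $-T'$, those of class 1 are at least $-T$, and those of class 3 are at least $T$. Monotonicity gives
$$
\lambda(-T')-\lambda(-T)\le C_0\lambda(T).
$$
Now let $T'\to\infty$.

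*Case 2.* Here $\lambda(t)=\sum_sp(s)\,\varphi_s\big(s/(k-1+\mathrm e^{t})\big)$. For $s\le k-2$, the point $s/(k-1)$ lies in $(0,1)$, where $\varphi_s$ inherits the smoothness of $\ell$. So $S<\infty$ and $S-\lambda(-T)=O(\mathrm e^{-T})$. On the other hand, $\lambda(T)\ge c/(k-1+\mathrm e^T)$. ∎

## C. Proofs about the Pairwise Loss

### C.1 Proof of Lemma 1

Since $0<\psi_j\le1$, we have $b_i\in[1,3]$, which gives the first claim.

Fix $y$, a size $s\ge2$ and a class $i\ne y$. The event $i\in\bar Y$ has probability $s/(k-1)$. Given this event, each $j\notin\{i,y\}$ lies in $\bar Y$ with probability $(s-1)/(k-2)$. So the parenthesis in $b_i$ has conditional mean
$$
\psi_y+\sum_{j\notin\{i,y\}}\psi_j\Big(\frac{k-1-s}{k-2}-\frac{k-1-s}{s-1}\cdot\frac{s-1}{k-2}\Big)=\psi_y .
$$
Summing over $i\neq y$ and averaging over $s$ gives the formula. ∎

### C.2 A Descent Inequality

Let $z_W=-\log q_y$, evaluated at $f=Wx$. This function is convex and $\sqrt2$-Lipschitz in $W$. By Lemma 1, $L=\Phi(z_W)$ with $\Phi(z)=(1-\mathrm e^{-z})(2\theta-\kappa\psi(z))$. We have
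$$
\Phi'(z)=\mathrm e^{-z}\big(2\theta-\kappa\psi(z)\big)+(1-\mathrm e^{-z})\,\kappa|\psi'(z)|,\qquad |\psi'(z)|=\frac1{(\mathrm e+z)\log^2(\mathrm e+z)} .
$$
Thus $\kappa|\psi'|\le\Phi'\le2\theta$.

Put $M(W)=\mathbb E\min(1,z_W)$, and suppose that $z_W\le Z$ almost surely. Convexity of $z_W$ and the bound $z/(\mathrm e+z)\ge\frac14\min(1,z)$ give
$$
\langle\nabla R(W),W-U\rangle\ \ge\ \mathbb E\big[\Phi'(z_W)(z_W-z_U)\big]\ \ge\ \frac{\kappa\,M(W)}{4\log^2(\mathrm e+Z)}-2\theta R_{\rm CCE}(U).\tag{4}
$$
We also have $1-q_y\le\min(1,z_W)$, and a misclassified example has $q_y\le\frac12$. Therefore
$$
\tfrac\theta2\operatorname{err}\le R\le2\theta M,\qquad \operatorname{err}\le M/\log2 .\tag{5}
$$

### C.3 Proof of Theorem 6

Take $U=\gamma^{-1}\log(4kT)\,W^\star$, so that $z_U\le1/(4T)$. By (4), $\frac d{dt}\|W-U\|^2\le1/T$. For $t\le T$ we therefore have
$$
\|W-U\|^2\le\|W_0-U\|^2+1\le D^2,\qquad z_W\le\tfrac14+\sqrt2D\le2D .
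$$
Integrating (4) with $Z=2D$ gives
$$
\int_0^TM(W(t))\,dt\le\frac{2D^2\log^2(\mathrm e+2D)}\kappa .
$$
Since $R$ does not increase along the flow, (5) gives $\operatorname{err}(W(T))\le\frac4T\int_0^TM\,dt$. ∎

### C.4 Proof of Theorem 7

We have $\|\nabla_fq_i\|\le\sqrt2\,q_i$ and $\|\nabla_f\psi_j\|\le\sqrt2/\mathrm e$, so $\|\nabla_fb_i\|\le2\sqrt2/\mathrm e$. Hence
$$
\|\nabla_f\ell_{\rm PAIR}\|^2\le\big(3\sqrt2+2\sqrt2/\mathrm e\big)^2q(\bar Y)^2\le28\,q(\bar Y).
$$
Given $W_t$, the right side has mean at most $28\,\theta M(W_t)$.

The same bound gives $\|W_t\|\le\sqrt{28}\,\eta n\le n/20$. So $\mathrm e+z_{W_t}\le\mathrm e+\log k+n/10\le2kn$. By (4),
$$
\mathbb E\big[\|W_{t+1}-U\|^2\mid W_t\big]\le\|W_t-U\|^2-\eta\Big(\frac{\kappa}{2\Gamma^2}-28\,\eta\theta\Big)M(W_t)+4\eta\theta R_{\rm CCE}(U).
$$
The parenthesis equals $\kappa/(4\Gamma^2)$. Summing over $t$ gives
$$
\frac1n\sum_{t<n}\mathbb E\,M(W_t)\le\frac{448\,\theta\Gamma^4\|U\|^2}{\kappa^2n}+\frac{16\,\theta\Gamma^2}\kappa R_{\rm CCE}(U).
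$$
Now apply (5). With margin $\gamma$, take $U=\Gamma W^\star/\gamma$, for which $R_{\rm CCE}(U)\le1/(2n)$. ∎

## D. The Closed-Form Assumption

We show that part 2 of Theorem 1 needs some regularity of the tails. Let $p(1)=1$. Choose $t_1\ge2$ and $t_{i+1}>(i+1)t_i$. Let $G$ be a smooth non-decreasing function on $(0,1)$ such that:

- $0\le G(q)\le q$, and $G(q)\to1$ as $q\to1$;
- $G'>0$ on $(0,\frac12]$;
- $G$ is constant on each interval $\{q:\mathrm e^{-it_i}\le-\log q\le\mathrm e^{-t_i}\}$.

These intervals are disjoint and accumulate only at $1$, so such a $G$ exists. The loss
$$
\ell(f,\{j\})=1-\sum\nolimits_aG(q_a)+(k-1)G(q_j)
$$
is non-negative. Its effective loss is $\Phi(z_W)$ with $\Phi(z)=1-G(\mathrm e^{-z})$, so it is tight.

Fix a separable problem and $W_0$. Let $U$ be a multiple of $W^\star$ with $z_U\le\mathrm e^{-t_i}$ and $\|U\|=O(t_i)$. On the ball $\|W-U\|\le\|W_0-U\|+1$, we have $z_W\ge\mathrm e^{-Ct_i}$ with $C$ independent of $i$.

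Fix $i\ge C$. On this ball, $\Phi'(z_W)=0$ whenever $z_W<z_U$, so $\Phi'(z_W)(z_W-z_U)\ge0$ pointwise. The first inequality in (4) holds for any non-decreasing $\Phi$. It shows that the flow stays in the ball and that $\mathbb E[\Phi'(z_W)(z_W-z_U)]$ is integrable in time. This expectation is also Lipschitz in time, so it tends to zero. On the ball it is at least a positive constant times $\operatorname{err}(W)$. Hence the flow succeeds. ∎
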